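# On a Trade-off Between Early Stopping and Random Routing in Oblivious Subspace Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Johnson-Lindenstrauss Transform (FJLT) sends its input through a fixed butterfly network. Wang and Xu (2022) showed that most layers can be skipped if the coordinates are randomly permuted and hashed. We ask how much random routing a skipped layer costs. More generally, we ask how many sparsity patterns an oblivious subspace embedding with $s$ nonzeros per column must use, when the values of the nonzeros are unrestricted. Consider $d$-dimensional subspaces of $\mathbb R^n$, distortion $\epsilon$, failure probability $\delta$ and the optimal embedding dimension. We prove that the answer is
$$\Theta\left(\frac{d\log(n/d)}{\delta\epsilon s\log(1/\epsilon)}\right)$$
for all $s$ between constant multiples of $\log(n/\delta)/\epsilon$ and $d/\epsilon$. Both bounds come from a reduction to load balancing. It follows that an algorithm with $k$ layers and $b$ random routing bits must have $k+b\ge\log_2 d-O(1)$. For fixed $\epsilon$ and $\delta$, an early-stopped FJLT attains this bound up to an additive $O(\log\log n)$. In this sense, each skipped layer costs one random bit.

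## 1 INTRODUCTION

Sketching replaces a tall data matrix by a short one with nearly the same geometry. It is a basic step in fast algorithms for regression and low-rank approximation; see Woodruff (2014). A random matrix $\mathbf\Pi\in\mathbb R^{m\times n}$ is a $(d,\epsilon,\delta)$ Oblivious Subspace Embedding (OSE) if every fixed $\mathbf U\in\mathbb R^{n\times d}$ with orthonormal columns satisfies
$$\Pr(\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|>\epsilon)<\delta .$$
For large $n$, the optimal dimension is $m=\Theta((d+\log(1/\delta))/\epsilon^2)$ (Nelson and Nguyen, 2014).

One family of efficient OSEs descends from the FJLT of Ailon and Chazelle (2009). It uses random signs, the $\log_2n$ butterfly layers of the Walsh-Hadamard transform, and row sampling. With two rounds of signs and transforms, it reaches $m=O(d/\epsilon^2)$ for constant $\delta$ (Yang, 2026).

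A second family descends from the Sparse Johnson-Lindenstrauss Transform (SJLT) of Kane and Nelson (2014), which puts $s$ random signs at random positions in each column. After a long line of work, including Nelson and Nguyen (2013a) and Chenakkod et al. (2024), Heidary (2026) proved that $s=O(\log(d/\delta)/\epsilon)$ suffices for the optimal dimension.

Wang and Xu (2022) joined the two families. They stop the FJLT after $\log_2s$ layers, which gives a matrix with $s$ nonzeros per column that can be applied to a vector in $O(n\log s)$ time. For constant $\epsilon$ and $\delta$, only $O(\log\log d)$ layers remain. The saving comes with a second change. In the FJLT, the pairs of coordinates that get combined are fixed in advance. In the early-stopped method they are chosen by a uniform permutation and by random hashing, which take $\Theta(n\log n)$ random bits.

This suggests that random routing does the work of the missing layers. Our goal is to determine the rate of exchange. We treat all randomness in the values of the entries as free, and count only the possible sparsity patterns. The distinction also matters in practice, since patterns determine memory access and communication. Dwaraknath et al. (2026) and Martínez Aguilar and Grigori (2026) impose block structure on sketches for this reason.

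To our knowledge, this count has not been studied. The closest results are the following. Kane and Nelson (2014) showed that for $d=1$ a single pattern, taken from an error-correcting code, is enough. Nelson and Nguyen (2013b) bounded from below the sparsity of a single restricted isometry matrix. Work on short seeds counts signs and positions together (Kane et al., 2011), and limited independence gives sparse OSEs from $O(\log(d/\delta)\log n)$ bits (Nelson and Nguyen, 2013a).

This paper makes three contributions.

- We prove a lower bound on the number of patterns of any sparse OSE. It makes no assumption on the magnitudes, signs or dependence of the entries.
- We bound the distortion of a fixed pattern with random signs by the way it distributes the leverage scores. This yields an upper bound on the number of patterns. At the optimal dimension, it matches the lower bound in each of $n,d,s,\epsilon$ and $\delta$.
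- We deduce a trade-off between layers and routing bits, and we give an early-stopped FJLT of optimal dimension which nearly attains it.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and $\otimes$ and $\circ$ for the Kronecker and entrywise products. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms without a base are natural. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may differ between statements. We assume that $\epsilon,\delta\in(0,1/2]$, that $d\le n$, and that $s\le m\le n$ are powers of 2.

The rows of $\mathbf U$ are $\mathbf u_1^\top,\dots,\mathbf u_n^\top$. The vector of leverage scores $w_i=\|\mathbf u_i\|^2$ lies in
$$\mathcal W:=\Big\{\mathbf w\in[0,1]^n:\sum_iw_i=d\Big\}.$$
The vertices of this polytope are the indicators $\mathbf 1_T$ of the $d$-element sets $T\subset[n]$.

The SJLT is $s^{-1/2}\mathbf\Delta\circ\mathbf\Sigma$, where $\mathbf\Sigma$ has independent Rademacher entries and $\mathbf\Delta\in\{0,1\}^{m\times n}$ has $s$ ones per column. In the *block construction*, the rows are split into $s$ equal groups, and each column independently picks one uniform row from each group. The embedding of Wang and Xu (2022) is
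$$s^{-1/2}\tilde{\mathbf P}(\mathbf H_s\otimes\mathbf I_{n/s})\mathbf G\mathbf D. \tag{1}$$
Here $\mathbf D$ is a diagonal Rademacher matrix, $\mathbf G$ is a uniform permutation matrix, and $\mathbf H_s$ is the Walsh-Hadamard matrix with entries $\pm1$. The random hashing matrix $\tilde{\mathbf P}$ has one nonzero per column. Their guarantee has $m=\Theta(d\log^6(d/\delta)/\epsilon^2)$, and requires $n$ to be at least quasi-polynomial in $d$.

We now define the quantity that we study.

**Definition 1.** A *pattern of degree $s$* is a 0-1 matrix $\mathbf\Delta$ with $n$ columns, finitely many rows, and at most $s$ ones per column. A matrix $\mathbf\Pi$ *fits* $\mathbf\Delta$ if its nonzero rows can be assigned to distinct rows of $\mathbf\Delta$ whose supports contain theirs. Let $L^*$ be the least $L$ for which there are $L$ patterns of degree $s$, and a $(d,\epsilon,\delta)$-OSE of size $m\times n$, such that every realization fits one of the patterns. If no such OSE exists, $L^*=\infty$.

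A pattern may have more than $m$ rows. Hence randomness used to sample rows, or to switch off some entries, is also free. This makes the lower bound stronger.

## 3 A LOWER BOUND ON THE NUMBER OF PATTERNS

In this section, we show that a sparse OSE must use many patterns. For nonnegative weights $\mathbf w\in\mathbb R^n$, define the *load* of row $r$ as
$$\ell_r(\mathbf w):=\sum_{i}w_i\Pi_{r,i}^2 .$$
The first step is that every OSE balances loads.

**Proposition 1.** *There is an absolute constant $A\ge1$ with the following property. Let $\mathbf\Pi$ be a $(d,\epsilon,\delta)$-OSE, and let $\mathbf w$ be a fixed nonnegative vector with $\sum_iw_i\le d$.*

*(a) If $\max_iw_i\le\epsilon$, then $\Pr(\max_r\ell_r(\mathbf w)>A\epsilon)\le A\delta$.*

*(b) If $\max_iw_i\le\epsilon^2$, then $\Pr(\sum_r\ell_r(\mathbf w)^2>A\epsilon^2d)\le A\delta$.*

The proof tests $\mathbf\Pi$ on a random subspace, as in the dimension lower bounds of Kane et al. (2011) and Nelson and Nguyen (2014). Here the subspace is tilted by $\mathbf w$. It remains to find one weight vector that overloads many patterns at once. This leads to the following theorem.

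**Theorem 1.** *Let $\delta\le c$, $m\ge d/\epsilon^2$ and $n\ge Cm$. Put $\Lambda:=1+\log(\epsilon^2m/d)$. If $s\le cd/(\epsilon\Lambda)$, then*
$$L^*\ge\frac c\Lambda\cdot\frac{d\log(n/d)}{\delta\epsilon s\log(m/d)}.$$

At the optimal dimension $m=\Theta(d/\epsilon^2)$, the factor $\Lambda$ is a constant.

To see where the bound comes from, suppose all nonzeros are $\pm s^{-1/2}$. Weight of order $\epsilon s$ on one row overloads it. A total weight $d$ therefore defeats about $d/(\epsilon s)$ patterns, and these may carry probability only $O(\delta)$.

This argument has two shortcomings. It assumes that the values are known, and it misses the factor $\log(n/d)/\log(m/d)$, which requires each coordinate to act against many patterns. We handle both by multiplying independent heavy-tailed weights, one factor per pattern, and size-biasing the product. A similar factor $\log(n/d)$ appears in the degree bound for extractors of Radhakrishnan and Ta-Shma (2000).

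## 4 SUBSPACE EMBEDDING PROPERTY OF A FIXED PATTERN

In this section, we show that load balancing is also sufficient, provided that the columns overlap little. Fix $\mathbf U$, and fix $\mathbf\Delta\in\{0,1\}^{m\times n}$ with exactly $s$ ones per column. Put $\mathbf S_r:=s^{-1}\sum_i\Delta_{r,i}\mathbf u_i\mathbf u_i^\top$. Let $\lambda_{ij}:=\sum_r\Delta_{r,i}\Delta_{r,j}$ be the overlap of columns $i$ and $j$, and let $\lambda:=\max_{i\ne j}\lambda_{ij}$. Define
$$\tau:=\max_r\frac1s\sum_i\Delta_{r,i}w_i,\qquad \gamma:=\max_i\frac1{s^2}\sum_{j\ne i}\lambda_{ij}w_j,$$
$$\nu:=\max_r\|\mathbf S_r\|,\qquad \eta:=\min\{\nu,\lambda/s^2\}.$$
Thus $\tau=\max_r\operatorname{tr}\mathbf S_r$ is the largest load. We always have $\gamma\le\tau$ and $\nu\le1/s$.

**Proposition 2.** *Let $\mathbf\Pi=s^{-1/2}\mathbf\Delta\circ\mathbf\Sigma$, where only $\mathbf\Sigma$ is random. For every even $p\ge2$, with probability at least $1-de^{-p}$,*
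$$\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|\le17\big(\tau+\sqrt\gamma+\sqrt{p\eta}+p\nu\big).$$

For $d=1$ this recovers the code-based guarantee of Kane and Nelson (2014). The proof splits multiplication by the error matrix into parts that raise, preserve and lower polynomial degree. This method is taken from Heidary (2026), whose estimates average over independent positions. Here the positions are fixed, so the loads and overlaps have to be tracked. The parameter $\eta$ plays the role of the covariance parameter of Bandeira et al. (2023).

After substituting $\nu\le1/s$ and $\eta\le\lambda/s^2$, the bound depends on $\mathbf U$ only through $\tau$ and $\gamma$. Both are convex in $\mathbf w$. We can therefore use the sampling argument of Newman (1991) with a union bound over the $\binom nd$ vertices of $\mathcal W$. A union bound over a net of subspaces would cost a factor of about $n$ more.

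**Theorem 2.** *Suppose $m\ge C(d+\log(1/\delta))/\epsilon^2$, $s\ge C\log(n/\delta)/\epsilon$ and*
$$L\ge C\frac{d\log(n/d)}{\delta\epsilon s\log(m/d)}.$$
*Draw $\mathbf\Delta_1,\dots,\mathbf\Delta_L$ independently from the block construction. With probability at least $1-2/n$, the resulting list has the following property: if $a$ is uniform on $[L]$ and independent of $\mathbf\Sigma$, then $s^{-1/2}\mathbf\Delta_a\circ\mathbf\Sigma$ is a $(d,\epsilon,\delta)$-OSE. If also $s\ge Cd/\epsilon$, then $L^*=1$.*

The last assertion can also be derived from Kane and Nelson (2014) by a net argument. Theorems 1 and 2 together give our main result.

**Corollary 1.** *Suppose $\delta\le c$, $Cd/\epsilon^2\le m\le2Cd/\epsilon^2$ and $n\ge Cm$. For $C\log(n/\delta)/\epsilon\le s\le cd/\epsilon$,*
$$L^*=\Theta\left(\frac{d\log(n/d)}{\delta\epsilon s\log(1/\epsilon)}\right).$$

Indeed, in this range $\log(1/\delta)\le d$, $\Lambda=O(1)$ and $\log(m/d)=\Theta(\log(1/\epsilon))$.

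So the product $sL^*$ is constant in order until $s$ reaches order $d/\epsilon$, where $L^*$ drops to 1. At the sparse end of the range, $O(d/\delta)$ patterns suffice. When $n$ is polynomial in $d/\delta$, this gives the dimension and sparsity of Heidary (2026), with all positions determined by $\log_2(d/\delta)+O(1)$ random bits.

## 5 EARLY STOPPING WITH FEW PERMUTATIONS

In this section, we return to butterfly layers. A *$k$-layer algorithm* is a random factorization
$$\mathbf\Pi=\mathbf P\mathbf F\mathbf B_k\cdots\mathbf B_1 .$$
Each $\mathbf B_j$ has at most two admissible positions per column, $\mathbf F$ has at most one, and all other entries are zero. The matrix $\mathbf P$ selects $m$ distinct rows. The intermediate dimensions are arbitrary. The algorithm uses *$b$ routing bits* if the admissible positions are determined by $b$ random bits. The values of the entries and the matrix $\mathbf P$ may use unlimited randomness.

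Signs and permutations can be absorbed into neighboring factors. The FJLT then has $k=\log_2n$ and $b=0$, while (1) has $k=\log_2s$ and $b=\Theta(n\log n)$. In any $k$-layer algorithm, an input coordinate reaches at most $2^k$ rows of $\mathbf F\mathbf B_k\cdots\mathbf B_1$. Hence $2^b\ge L^*$ with $s=2^k$.

Conversely, the embedding of Theorem 2 is a $k$-layer algorithm in which each layer duplicates its input. So Corollary 1 determines the least possible $k+b$ up to an additive constant. That algorithm, however, takes $O(n2^k)$ time per vector. To keep the $O(nk)$ time of (1), we use
$$\mathbf\Pi_{\rm LIST}:=s^{-1/2}\mathbf F\mathbf D_2(\mathbf H_s\otimes\mathbf I_{n/s})\mathbf G_a\mathbf D_1 .$$
Here $\mathbf G_1,\dots,\mathbf G_L$ are fixed permutation matrices and $a$ is uniform on $[L]$. The diagonal Rademacher matrices $\mathbf D_1,\mathbf D_2$ and the index $a$ are independent. The fixed matrix $\mathbf F$ sums consecutive runs of $n/m$ coordinates, so no random hashing is left. Signs on both sides of a Hadamard block were used earlier by Balabanov et al. (2023).

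**Algorithm 1: Early-stopped FJLT with a list of permutations**

```
Function ListFJLT(G_1, ..., G_L, k, m, X):
    Draw a uniformly from [L], and draw D_1 and D_2
    Y ← G_a D_1 X
    for j = 1 to k do
        Y ← (I_{2^(j-1)} ⊗ H_2 ⊗ I_{n/2^j}) Y
    return 2^(-k/2) F D_2 Y
```

**Theorem 3.** *Suppose*
$$m\ge\frac{Cd}{\epsilon^2},\quad n\ge\frac{Cd\log(n/\delta)}{\epsilon^2},\quad s\ge\frac{C\log^2(n/\delta)}{\epsilon^2},\quad L\ge\frac{Cd\log(n/d)\log(n/\delta)}{\delta\epsilon^2s}.$$
*With probability at least $1-1/n$, a list of $L$ independent uniform permutations makes $\mathbf\Pi_{\rm LIST}$ a $(d,\epsilon,\delta)$-OSE.*

Taking logarithms in Theorems 1 and 3 gives the rate of exchange.

**Corollary 2.** *Suppose $\delta\le c$, $Cd/\epsilon^2\le m\le2Cd/\epsilon^2$, $n\ge Cm$ and $2^k\le cd/\epsilon$. Every $k$-layer $(d,\epsilon,\delta)$-OSE with $b$ routing bits satisfies*
$$k+b\ge\log_2\frac d{\epsilon\delta}-O(1).$$
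*If also $n\ge m\log(n/\delta)$ and $2^k\ge C\log^2(n/\delta)/\epsilon^2$, then Algorithm 1 achieves*
$$k+b\le\log_2\frac d{\epsilon\delta}+\log_2\frac1\epsilon+2\log_2\log\frac n\delta+O(1).$$

## 6 DISCUSSIONS

We determined how many sparsity patterns an OSE of optimal dimension needs. In particular, some random routing is unavoidable in an early-stopped FJLT. With fixed routing and the optimal dimension, no choice of random coefficients allows stopping before layer $\log_2(d/\epsilon)-O(1)$. Each layer removed beyond that point requires one more routing bit.

Three gaps remain. First, our lists are chosen once at random, and we have no explicit list of optimal size. Second, when $m$ is much larger than $d/\epsilon^2$, Theorems 1 and 2 differ by the factor $\Lambda$. Third, we do not know whether $O(nk)$ time is compatible with the optimal value of $k+b$ up to an additive constant.

# Supplementary Material

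## A PROOF OF PROPOSITION 1

Let $\mathbf\Gamma$ be an $n\times d$ matrix with independent $N(0,1/d)$ entries, independent of $\mathbf\Pi$. Put
$$\mathbf W=\operatorname{diag}(\mathbf w),\qquad\mathbf B=\mathbf W^{1/2}(\mathbf\Pi^\top\mathbf\Pi-\mathbf I_n)\mathbf W^{1/2},\qquad\mathbf Z=\mathbf\Gamma^\top\mathbf B\mathbf\Gamma .$$
For fixed $\mathbf\Pi$, let $z=(\mathrm E_{\mathbf\Gamma}\|\mathbf Z\|^2)^{1/2}$.

We use two standard facts. First, $\mathrm E\|\mathbf M\mathbf\Gamma\|\le\|\mathbf M\|+\|\mathbf M\|_F/\sqrt d$ for fixed $\mathbf M$ (Halko et al., 2011, Proposition 10.1). Hence $\mathrm E\|\mathbf W^{1/2}\mathbf\Gamma\|\le2$. Second, a Gaussian polynomial of degree at most 2 with values in a normed space satisfies $\mathrm E\|\mathbf Z\|^4\le C(\mathrm E\|\mathbf Z\|^2)^2$ (de la Peña and Giné, 1999, Section 3.2). By the Paley-Zygmund inequality, $\Pr_{\mathbf\Gamma}(\|\mathbf Z\|\ge z/2)\ge c_0$ for an absolute constant $c_0>0$.

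Choose $\mathbf U$, as a function of $\mathbf\Gamma$, so that its range contains that of $\mathbf W^{1/2}\mathbf\Gamma$. Then
$$\|\mathbf Z\|\le\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|\,\|\mathbf W^{1/2}\mathbf\Gamma\|^2 .$$
With probability at least $c_0/2$ over $\mathbf\Gamma$, we have both $\|\mathbf Z\|\ge z/2$ and $\|\mathbf W^{1/2}\mathbf\Gamma\|\le4/c_0$. If $z>32\epsilon/c_0^2$, the distortion on $\mathbf U$ then exceeds $\epsilon$. The OSE property and Fubini's theorem give
$$\Pr\nolimits_{\mathbf\Pi}(z>32\epsilon/c_0^2)\le2\delta/c_0. \tag{2}$$

Next we bound $\mathbf B$ in terms of $z$. Since $\mathrm E\mathbf Z=(\operatorname{tr}\mathbf B/d)\mathbf I_d$, we have $|\operatorname{tr}\mathbf B|/d\le z$. Every entry of $\mathbf Z$ has variance at least $\|\mathbf B\|_F^2/d^2$, and $\|\mathbf Z\|^2\ge\|\mathbf Z\|_F^2/d$. Hence $\|\mathbf B\|_F\le\sqrt d\,z$.

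Let $\mathbf x$ be a unit eigenvector of $\mathbf B$ with eigenvalue $\beta$, where $|\beta|=\|\mathbf B\|$, and put $\mathbf g=\mathbf\Gamma^\top\mathbf x$. Then
$$\mathrm E(\mathbf Z\mid\mathbf g)=\beta\mathbf g\mathbf g^\top+\frac{\operatorname{tr}\mathbf B-\beta}d\mathbf I_d .$$
As $\mathrm E\|\mathbf g\|^2=1$, Jensen's inequality gives $\|\mathbf B\|\le z+|\operatorname{tr}\mathbf B|/d+\|\mathbf B\|/d\le3z$.

The loads are the diagonal entries of $\mathbf\Pi\mathbf W\mathbf\Pi^\top$, which has the same nonzero eigenvalues as $\mathbf B+\mathbf W$. In case (a), it follows that $\max_r\ell_r(\mathbf w)\le3z+\epsilon$. In case (b), $\|\mathbf W\|_F\le\epsilon\sqrt d$, so $\sum_r\ell_r(\mathbf w)^2\le d(z+\epsilon)^2$. Both claims now follow from (2). □

## B PROOF OF THEOREM 1

Let $\mathbf\Pi$ be an OSE with patterns $\mathbf\Delta_1,\dots,\mathbf\Delta_L$. Assign to each realization one pattern that it fits, and number the patterns in order of decreasing probability. Let $N_a(i)$ be the support of column $i$ of $\mathbf\Delta_a$. By adding rows to the patterns, we may assume that every $N_a(i)$ has exactly $s$ elements.

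We first construct the test weights. With $A$ from Proposition 1, put
$$x_-=\frac1{16m},\qquad x_+=\frac{64A\epsilon^2}d,\qquad y(\xi)=\frac{4A\epsilon}{d\max\{\xi,x_-\}}\mathbf 1_{\{\xi\le x_+\}} .$$
Then $y\le Y:=64A\epsilon m/d$, and $Y\ge1/\epsilon$. For $\xi$ uniform on $[0,1]$ and an absolute constant $C_1$,
$$s\,\mathrm Ey(\xi)\le\frac{4A\epsilon s}d\Big(1+\log\frac{x_+}{x_-}\Big)\le\theta:=\frac{C_1\epsilon s\Lambda}d .$$
The assumption on $s$ ensures that $\theta\le1/20$. Define
$$\kappa=\Big\lfloor\frac{\log(\epsilon n/d)}{\log Y}\Big\rfloor,\qquad t=\min\Big\{L,\Big\lceil\frac\kappa{8\theta}\Big\rceil\Big\}.$$
We have $\kappa\ge1$ because $n\ge64Am$.

Under a measure $\mathbb P$, let $\xi_{a,r}$ be independent and uniform on $[0,1]$, where $a\in[t]$ and $r$ ranges over the rows of $\mathbf\Delta_a$. Put
$$h_a(i)=\max\Big\{1,\max_{r\in N_a(i)}y(\xi_{a,r})\Big\},\qquad h(i)=\prod_{a\in[t]}h_a(i),\qquad w_i=\frac{d\,h(i)}{\sum_jh(j)}.$$
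Let $w_i'=\min\{w_i,\epsilon\}$ and $w_i''=\min\{w_i,\epsilon^2\}$. We say that $\boldsymbol\xi$ *catches* $\mathbf\Pi$ if
$$\max_r\ell_r(\mathbf w')>A\epsilon\qquad\text{or}\qquad\sum_r\ell_r(\mathbf w'')^2>A\epsilon^2d .$$
By Proposition 1, each fixed $\boldsymbol\xi$ catches $\mathbf\Pi$ with probability at most $2A\delta$.

The mean $\bar h=\mathrm E_{\mathbb P}h_a(i)$ does not depend on $a$ or $i$, and $1\le\bar h\le1+\theta$. Let $\mathbb Q$ be the law of $(\boldsymbol\xi,I)$ with density $h(I)/\bar h^t$ relative to the product of $\mathbb P$ and the uniform law on $[n]$. Under $\mathbb Q$, the index $I$ is still uniform.

Call a column *short* if its squared norm is below $1/2$. Call a matrix *regular* if at most $n/8$ of its columns are short.

**Lemma 1.** *Let $\mathbf\Pi$ be a fixed regular $m\times n$ matrix which fits $\mathbf\Delta_a$ for some $a\in[t]$. Then $\mathbb Q(\boldsymbol\xi\text{ catches }\mathbf\Pi)\ge1/40$.*

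*Proof.* Identify the nonzero rows of $\mathbf\Pi$ with their assigned rows of $\mathbf\Delta_a$. Write $\boldsymbol\xi=(\boldsymbol\xi_a,\boldsymbol\xi_{-a})$. Given $\boldsymbol\xi_{-a}$, the $\mathbb Q$-law of $I$ is the probability vector $\rho_i\propto\prod_{a'\ne a}h_{a'}(i)$.

Let $J$ be the set of indices $i$ such that column $i$ is not short and $h_{a'}(i)>1$ for fewer than $\kappa$ indices $a'\neq a$. This set depends only on $\boldsymbol\xi_{-a}$. For each $a'$,
$$\mathbb Q(h_{a'}(I)>1)\le s\,\mathrm Ey(\xi)/\bar h\le\theta .$$
By Markov's inequality and regularity, $\mathbb Q(I\notin J)\le(t-1)\theta/\kappa+1/8\le1/4$. Hence $\sum_{i\in J}\rho_i\ge1/2$ with $\mathbb Q$-probability at least $1/2$. Fix such a $\boldsymbol\xi_{-a}$.

Put $v_i=d\rho_i\mathbf 1_{\{i\in J\}}$ and $x_r=\ell_r(\mathbf v)/d$. Since every factor $h_{a'}(i)$ lies in $[1,Y]$,
$$v_i\le dY^{\kappa-1}/n\le\epsilon/Y\le\epsilon^2 .$$
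Since no column in $J$ is short, $\sum_rx_r\ge1/4$.

Let $Z=\sum_i\rho_ih_a(i)\ge1$, so that $w_i=d\rho_ih_a(i)/Z$. Markov's inequality for $Z-1$ gives $\mathbb P(Z>2)\le\theta$. On the event $Z\le2$, the bounds on $v_i$ imply
$$w_i'\ge v_ih_a(i)/2,\qquad w_i''\ge v_i/2. \tag{3}$$

If $\sum_rx_r^2>4A\epsilon^2/d$, then the second inequality in (3) shows that $\mathbf\Pi$ is caught whenever $Z\le2$.

Otherwise, the rows with $x_r>x_+$ contribute at most $1/16$ to $\sum_rx_r$. So do the rows with $x_r<x_-$. Hence $R=\{r:x_-\le x_r\le x_+\}$ satisfies $\sum_{r\in R}x_r\ge1/8$. With $\mathbb P$-probability at least $1-e^{-1/8}>0.11$, some $r\in R$ has $\xi_{a,r}\le x_r$. For this row, $h_a(i)\ge4A\epsilon/(dx_r)$ whenever $\Pi_{r,i}\ne0$. If also $Z\le2$, then (3) gives $\ell_r(\mathbf w')\ge2A\epsilon$, and $\mathbf\Pi$ is caught.

In both cases, $\mathbf\Pi$ is caught with $\mathbb P$-probability at least $0.06$ over $\boldsymbol\xi_a$. Given $\boldsymbol\xi_{-a}$, the $\mathbb Q$-law of $\boldsymbol\xi_a$ has density $Z/\bar h\ge1/1.05$ relative to $\mathbb P$. So the conditional $\mathbb Q$-probability is at least $1/20$, and the lemma follows. □

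We now let $\mathbf\Pi$ be random again. Each column is short with probability less than $\delta$, so $\mathbf\Pi$ fails to be regular with probability at most $8\delta$. The first $t$ patterns have total probability at least $t/L$. Draw $\boldsymbol\xi$ from $\mathbb Q$ independently of $\mathbf\Pi$. Lemma 1 gives
$$\frac1{40}\Big(\frac tL-8\delta\Big)\le2A\delta,$$
and so $t/L\le88A\delta$. For $\delta<1/(88A)$ this forces $t<L$. Therefore $t\ge\kappa/(8\theta)$ and $L\ge\kappa/(704A\delta\theta)$.

Finally, $\epsilon n/d\ge\sqrt{n/d}$ and $\log Y=O(\log(m/d))$. Since $\kappa\geq1$, it follows that $\kappa=\Omega(\log(n/d)/\log(m/d))$. Substituting the value of $\theta$ proves the theorem. □

## C PROOF OF PROPOSITION 2

Call $\alpha=(r,i)$ a *cell* if $\Delta_{r,i}=1$, and put $\mathbf v_\alpha=s^{-1/2}\mathbf u_i$. Write $\alpha\in r$ if $\alpha$ lies in row $r$. Write $\alpha\sim\beta$ for an ordered pair of distinct cells in the same row. Since $\sum_r\mathbf S_r=\mathbf I_d$,
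$$\mathbf X:=\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d=\sum_{\alpha\sim\beta}\sigma_\alpha\sigma_\beta\mathbf v_\alpha\mathbf v_\beta^\top,$$
where the $\sigma_\alpha$ are the entries of $\mathbf\Sigma$. By Markov's inequality and $6e<17$, it suffices to prove
$$\mathrm E\operatorname{tr}\mathbf X^p\le dK^p,\qquad K:=6\big(\tau+\sqrt\gamma+\sqrt{p\eta}+p\nu\big). \tag{4}$$

Consider polynomials in commuting variables $z_\alpha$. Give them the inner product in which distinct monomials are orthogonal and $\prod_\alpha z_\alpha^{j_\alpha}$ has squared norm $\prod_\alpha j_\alpha!$. Extend it entrywise to vector-valued and matrix-valued polynomials. Multiplication by $z_\alpha$ is then adjoint to $\partial_\alpha=\partial/\partial z_\alpha$.

Multilinear polynomials correspond isometrically to functions of the signs, with the $L_2$ norm. Under this correspondence, multiplication by $\sigma_\alpha$ is $z_\alpha+\partial_\alpha$, followed by orthogonal projection onto the multilinear polynomials. Hence every multilinear $\mathbb R^d$-valued $f$ satisfies
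$$\langle f,\mathbf Xf\rangle=2\langle f,\mathbf Qf\rangle+M_1+M_2, \tag{5}$$
where $\mathbf Q=\mathbf Q(z):=\sum_{\alpha\sim\beta}\mathbf v_\alpha\mathbf v_\beta^\top z_\alpha z_\beta$ and
$$M_1:=\sum_{\alpha\sim\beta}\langle\mathbf v_\alpha^\top\partial_\alpha f,\mathbf v_\beta^\top\partial_\beta f\rangle,\qquad M_2:=\sum_{\alpha\sim\beta}\langle\mathbf v_\alpha^\top\partial_\beta f,\mathbf v_\beta^\top\partial_\alpha f\rangle .$$

We have $\mathrm E\operatorname{tr}\mathbf X^p=\sum_{l\in[d]}\|\mathbf X^{p/2}\mathbf e_l\|^2$, and $\mathbf X^j\mathbf e_l$ has degree at most $p$ for $j\le p/2$. The compression of $\mathbf X$ to degree at most $p$ is self-adjoint. So (4) follows once we show that $|\langle f,\mathbf Xf\rangle|\le K$ for every multilinear $f$ of degree at most $p$ and norm 1. Fix such an $f$.

We use three elementary estimates. Since $\sum_\alpha z_\alpha\partial_\alpha$ multiplies each monomial by its degree,
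$$\sum_\alpha\|\partial_\alpha g\|^2\le p\|g\|^2\qquad\text{if }\deg g\le p. \tag{6}$$
By the Cauchy-Schwarz inequality, any square array in an inner product space satisfies
$$\Big|\sum_{i,j}\langle x_{ij},x_{ji}\rangle\Big|\le\sum_{i,j}\|x_{ij}\|^2. \tag{7}$$
By the definition of $\nu$, for vector-valued $g$ and scalar-valued $g_\alpha$,
$$\sum_{\alpha\in r}\|\mathbf v_\alpha^\top g\|^2\le\nu\|g\|^2,\qquad\Big\|\sum_{\alpha\in r}\mathbf v_\alpha g_\alpha\Big\|^2\le\nu\sum_{\alpha\in r}\|g_\alpha\|^2. \tag{8}$$

The bound on $M_1$ below is a fixed-pattern form of Lemma 4.1 of Heidary (2026).

**Lemma 2.** *We have $|M_1|\le\tau+p\nu$ and $|M_2|\le p\nu$.*

*Proof.* The bound on $M_2$ follows by applying (7), (8) and (6) in turn.

For $M_1$, put $g_r=\sum_{\alpha\in r}\mathbf v_\alpha^\top\partial_\alpha f$ and $N=\sum_r\|g_r\|^2$. Then $M_1=N-\sum_\alpha\|\mathbf v_\alpha^\top\partial_\alpha f\|^2$, and the subtracted sum lies in $[0,p\nu]$. It remains to show that $N\le\tau+p\nu$.

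Let $F=\sum_r\sum_{\alpha\in r}\mathbf v_\alpha z_\alpha g_r$, so that $N=\langle f,F\rangle\le\|F\|$. Put $x_{rr'}=\sum_{\alpha\in r}\mathbf v_\alpha\partial_\alpha g_{r'}$. The relation $\partial_\alpha z_\beta=z_\beta\partial_\alpha+\mathbf 1_{\{\alpha=\beta\}}$ gives
$$\|F\|^2=\sum_r\operatorname{tr}(\mathbf S_r)\|g_r\|^2+\sum_{r,r'}\langle x_{r'r},x_{rr'}\rangle\le(\tau+p\nu)N,$$
again by (7), (8) and (6). Thus $N^2\le(\tau+p\nu)N$. □

**Lemma 3.** *Every scalar multilinear $g$ of degree at most $p$ satisfies $\|\mathbf Q(\partial)g\|^2\le(p\eta+p^2\nu^2)\|g\|^2$.*

*Proof.* Write $g=\sum_Sg_Sz^S$, where $S$ ranges over sets of cells. The coefficient of $z^R$ in $\mathbf Q(\partial)g$ is
$$\mathbf\Theta_R=\sum_{\alpha\sim\beta;\ \alpha,\beta\notin R}g_{R\cup\{\alpha,\beta\}}\mathbf v_\alpha\mathbf v_\beta^\top .$$
It vanishes if $R$ has more than $p$ cells.

Let $\|\mathbf M\|_F=1$, and put $\mu_r=\sum_{\alpha\sim\beta\text{ in }r}(\mathbf v_\alpha^\top\mathbf M\mathbf v_\beta)^2$. Then $\mu_r\le\nu\operatorname{tr}(\mathbf M\mathbf S_r\mathbf M^\top)$, which gives $\mu_r\le\nu^2$ and $\sum_r\mu_r\le\nu$. Also,
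$$\sum_r\mu_r=s^{-2}\sum_{i\ne j}\lambda_{ij}(\mathbf u_i^\top\mathbf M\mathbf u_j)^2\le\lambda/s^2 .$$
Let $n_r(R)$ be one plus the number of cells of $R$ in row $r$. These bounds give $\sum_rn_r(R)\mu_r\le\eta+p\nu^2$. Apply the Cauchy-Schwarz inequality with weights $n_r(R)$ to $\operatorname{tr}(\mathbf M^\top\mathbf\Theta_R)$, and maximize over $\mathbf M$. We obtain
$$\|\mathbf\Theta_R\|_F^2\le(\eta+p\nu^2)\sum_r\ \sum_{\alpha\sim\beta\text{ in }r;\ \alpha,\beta\notin R}\frac{g_{R\cup\{\alpha,\beta\}}^2}{n_r(R)} .$$

Now sum over $R$. A set $S$ with $j\ge2$ cells in row $r$ arises from $j(j-1)$ ordered pairs in that row, each with $n_r(R)=j-1$. So that row contributes $jg_S^2$, and all rows together contribute at most $pg_S^2$. □

**Lemma 4.** *We have $\|\mathbf Qf\|^2\le2\gamma+4p\tau\nu+p\eta+p^2\nu^2$.*

*Proof.* For an unordered pair $e=\{\alpha,\beta\}$ with $\alpha\sim\beta$, put $\mathbf Y_e=\mathbf Y_{\alpha\beta}=\mathbf v_\alpha\mathbf v_\beta^\top+\mathbf v_\beta\mathbf v_\alpha^\top$. Then $\mathbf Q=\sum_e\mathbf Y_ez^e$. The commutation relation gives
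$$\langle z^eg,z^{e'}g'\rangle=\sum_{S\subset e\cap e'}\langle\partial^{e'\setminus S}g,\partial^{e\setminus S}g'\rangle .$$
Grouping terms by the size of $S$, we get
$$\|\mathbf Qf\|^2=\sum_e\|\mathbf Y_ef\|^2+\sum_\alpha\sum_{\beta,\beta'\sim\alpha}\langle\mathbf Y_{\alpha\beta}\partial_{\beta'}f,\mathbf Y_{\alpha\beta'}\partial_\beta f\rangle+\sum_{e,e'}\langle\mathbf Y_e\partial^{e'}f,\mathbf Y_{e'}\partial^ef\rangle. \tag{9}$$

For $\mathbf x\in\mathbb R^d$,
$$\|\mathbf Y_{\alpha\beta}\mathbf x\|^2\le2\|\mathbf v_\alpha\|^2(\mathbf v_\beta^\top\mathbf x)^2+2\|\mathbf v_\beta\|^2(\mathbf v_\alpha^\top\mathbf x)^2. \tag{10}$$
The sum of (10) over all unordered pairs is at most
$$2s^{-2}\sum_i\sum_{j\ne i}\lambda_{ij}w_j(\mathbf u_i^\top\mathbf x)^2\le2\gamma\|\mathbf x\|^2 .$$
So the first term of (9) is at most $2\gamma$.

The sum of (10) over the ordered pairs of one row is at most $4\tau\nu\|\mathbf x\|^2$. By (7) and (6), the second term of (9) is therefore at most $4\tau\nu\sum_{\beta'}\|\partial_{\beta'}f\|^2\le4p\tau\nu$.

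In coordinates, the third term of (9) equals
$$\sum_{j,l,l'\in[d]}\langle Q_{jl'}(\partial)f_l,Q_{jl}(\partial)f_{l'}\rangle .$$
By (7), this is at most $\sum_l\|\mathbf Q(\partial)f_l\|^2$. Lemma 3 bounds it by $p\eta+p^2\nu^2$. □

Lemma 4 gives $\|\mathbf Qf\|\le\sqrt{2\gamma}+\sqrt{p\eta}+\tau+2p\nu$. Together with (5) and Lemma 2, this yields
$$|\langle f,\mathbf Xf\rangle|\le3\tau+2\sqrt{2\gamma}+2\sqrt{p\eta}+6p\nu\le K .$$
This proves (4) and the proposition. □

## D PROOF OF THEOREM 2

We begin with the sampling lemma.

**Lemma 5.** *Let $d<n$ and $K\ge1$. Let $\Phi$ be a random convex function on $\mathcal W$ such that $\mathrm Ee^{K(\Phi(\mathbf 1_T)-1)}\le\delta/16$ at every vertex $\mathbf 1_T$. Let $\Phi_1,\dots,\Phi_L$ be independent copies, where $L\ge16d\log(en/d)/(\delta K)$. With probability at least $1-1/n$, every $\mathbf w\in\mathcal W$ has $\Phi_a(\mathbf w)>2$ for at most $\delta L/4$ indices $a$.*

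*Proof.* Put $\Psi=\sum_a\max\{\Phi_a-1,0\}$. At a vertex, $\mathrm Ee^{K\Psi(\mathbf 1_T)}\le(1+\delta/16)^L$. Hence
$$\Pr(\Psi(\mathbf 1_T)>\delta L/4)\le e^{-K\delta L/8}\le\binom nd^{-2}.$$
By a union bound, $\Psi\le\delta L/4$ at all vertices, except with probability at most $\binom nd^{-1}\le1/n$. Since $\Psi$ is convex, the bound then holds on all of $\mathcal W$. Each index with $\Phi_a(\mathbf w)>2$ contributes more than 1 to $\Psi(\mathbf w)$. □

If $N$ is binomial, then $\mathrm E\zeta^N\le e^{(\zeta-1)\mathrm EN}$ for $\zeta\ge1$. The same holds if $N$ is hypergeometric, by Theorem 4 of Hoeffding (1963). Taking $\zeta=e$ and using Jensen's inequality, we get
$$\mathrm Ee^{K(N/t-1)}\le e^{-K/2}\qquad\text{whenever }\mathrm EN\le t/4\text{ and }0<K\le t. \tag{11}$$

Let $\epsilon_0=\epsilon/100$ and $\kappa=\epsilon_0s$. Let $p$ be the least even integer with $p\ge\log(4d/\delta)$. The assumptions give
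$$\kappa\ge\max\{p,2\log(32n^3/\delta)\},\qquad m\ge4\max\{d,p\}/\epsilon_0^2 .$$
Put $\zeta=\epsilon_0m/(2d)$ and $K=\kappa\log\zeta$. Then $\max\{e,\sqrt{m/d}\}\le\zeta\le n$. So $\kappa\le K\le\kappa^2$ and $K\ge\epsilon s\log(m/d)/200$.

For a pattern from the block construction, define the convex function
$$\Phi(\mathbf w)=\max\{\tau(\mathbf w)/\epsilon_0,\ \gamma(\mathbf w)/\epsilon_0^2\}.$$
Fix a vertex $\mathbf 1_T$. Each row count $N=\sum_{i\in T}\Delta_{r,i}$ is binomial with mean $ds/m$, so
$$\mathrm Ee^{K(N/\kappa-1)}=\zeta^{-\kappa}\mathrm E\zeta^N\le\zeta^{-\kappa}e^{\kappa/2}\le e^{-\kappa/2}.$$
Each count $\sum_{j\in T\setminus\{i\}}\lambda_{ij}$ is binomial with mean at most $ds^2/m\le\kappa^2/4$, so (11) applies to it with $t=\kappa^2$. Summing over rows and columns gives
$$\mathrm Ee^{K(\Phi(\mathbf 1_T)-1)}\le2ne^{-\kappa/2}\le\delta/16 .$$
Thus Lemma 5 applies with the stated $L$.

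Next we bound the overlaps. Put $\lambda_0=\kappa^2/p\ge\kappa$. Each $\lambda_{ij}$ is binomial with mean $s^2/m\le\lambda_0/4$. By (11),
$$\Pr(\lambda>\lambda_0)\le n^2e^{-\kappa/2}\le\delta/(4n). \tag{12}$$
By Markov's inequality, with probability at least $1-1/n$, at most $\delta L/4$ patterns in the list have $\lambda>\lambda_0$.

Fix a list with this property and the property in Lemma 5, and fix any $\mathbf U$. With probability at least $1-\delta/2$ over $a$,
$$\tau\le2\epsilon_0,\qquad\gamma\le2\epsilon_0^2,\qquad p\eta\le\epsilon_0^2,\qquad p\nu\le\epsilon_0 .$$
Proposition 2 then bounds the distortion by $17(4+\sqrt2)\epsilon_0<\epsilon$, except with probability at most $\delta/4$. The total failure probability is less than $\delta$.

Finally, suppose $s\ge d/\epsilon_0$. Then (12) also holds for $\lambda_0=\kappa^2/\max\{d,p\}$. Take one pattern with $\lambda\le\lambda_0$. For every $\mathbf U$ it has $\tau\le d/s\le\epsilon_0$ and $\gamma\le d\lambda/s^2\le\epsilon_0^2$, and the bounds on $p\eta$ and $p\nu$ still hold. Hence $L^*=1$. □

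## E PROOF OF THEOREM 3

Let $\epsilon_0=\epsilon/200$. Let $q$ be the least even integer with $q\ge\log(32n^2/\delta)$, and put $K=\epsilon_0^2s/q$. The assumptions give
$$K\ge2q\ge8,\qquad ds/n\le K/4,\qquad ds/m\le qK/4 .$$

Write position $(j-1)n/s+l$ as $(j,l)$, with $j\in[s]$ and $l\in[n/s]$. The $s$ positions with a given $l$ form a *block*, on which $\mathbf H_s$ acts. Split the blocks into $m/s$ consecutive *buckets* of $n/m$ blocks each. Each row of $\mathbf F$ sums the positions $(j,l)$ with one value of $j$ and with $l$ in one bucket.

**The list.** For a uniform permutation, let $W_1(\mathbf w)$ be the largest total weight sent to a block, and let $W_2(\mathbf w)$ be the largest sent to a bucket. The function $\Phi=\max\{W_1/K,\ W_2/(qK)\}$ is convex. At a vertex of $\mathcal W$, the weights of blocks and buckets are hypergeometric, with means $ds/n$ and $ds/m$. By (11),
$$\mathrm Ee^{K(\Phi(\mathbf 1_T)-1)}\le2ne^{-K/2}\le\delta/16 .$$
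So Lemma 5 applies with the stated $L$. Fix a list satisfying its conclusion, and fix $\mathbf U$. With probability at least $1-\delta/4$ over $a$, we have $W_1\le2K$ and $W_2\le2qK$. Fix such an $a$.

**The first signs.** The matrix
$$\mathbf V=s^{-1/2}(\mathbf H_s\otimes\mathbf I_{n/s})\mathbf G_a\mathbf D_1\mathbf U$$
has orthonormal columns. Let $\mathbf V^{(j)}$ consist of its rows $(j,l)$ with $l\in[n/s]$. Let $\mathbf V_r$ consist of the rows summed by row $r$ of $\mathbf F$.

For each $j$, the matrix $\sqrt s\,\mathbf V^{(j)}$ is a sketch of $\mathbf U$ by a fixed pattern of degree 1 with independent signs. The rows of this pattern are the blocks. Its parameters satisfy $\gamma\le\tau\le2K$ and $\eta\le\nu\le1$. By Proposition 2 with $p=q$, except with probability at most $sde^{-q}$,
$$s\max_r\|\mathbf V_r\|^2\le s\max_j\|\mathbf V^{(j)}\|^2\le1+17\big(2K+\sqrt{2K}+\sqrt q+q\big)\le60K. \tag{13}$$

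The function $\sqrt s\|\mathbf V_r\|_F$ of the signs in $\mathbf D_1$ is convex, and it is 1-Lipschitz because $\|\mathbf U\|=1$. Its second moment is the weight of a bucket, which is at most $2qK$. A convex 1-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Tropp, 2011, Proposition 2.1). So, except with probability at most $me^{-q}$,
$$s\max_r\|\mathbf V_r\|_F^2\le\big(\sqrt{2qK}+\sqrt{8q}\big)^2\le6qK. \tag{14}$$

**The second signs.** Fix $\mathbf D_1$ satisfying (13) and (14). Then $\mathbf\Pi_{\rm LIST}\mathbf U=\mathbf F\mathbf D_2\mathbf V$ is a sketch of $\mathbf V$ by the fixed pattern $\mathbf F$ of degree 1. Since $qK=\epsilon_0^2s$, its parameters satisfy
$$\gamma\le\tau\le6\epsilon_0^2,\qquad q\eta\le q\nu\le60\epsilon_0^2 .$$
By Proposition 2, except with probability at most $de^{-q}$, the distortion is at most
$$17\big((\sqrt6+\sqrt{60})\epsilon_0+66\epsilon_0^2\big)<\epsilon .$$
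The total failure probability is at most $\delta/4+(sd+m+d)e^{-q}\le\delta/4+3\delta/32<\delta$. □
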